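# Approximating the Gain of the MAX CUT Semidefinite Program in Nearly Linear Time, with an Application to COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein and Lu showed that the semidefinite programs for MAX CUT and COLORING can be solved to a fixed accuracy in $\tilde O(nm)$ time on graphs with $n$ nodes and $m$ edges. Later algorithms for MAX CUT run in nearly linear time, but their error is proportional to the total edge weight. That error can be far larger than the *gain*, the amount by which the optimum exceeds the expected value of a random cut. We give a randomized algorithm that achieves a $1-\epsilon$ fraction of the gain in $\tilde O(m\epsilon^{-5/2})$ arithmetic operations, for edge weights of arbitrary sign. An algorithm that only multiplies the adjacency matrix by vectors needs $\tilde\Omega(n^{1/4})$ products even to estimate the gain within a factor of two. For nonnegative weights and the usual relative error, we obtain the bound $\tilde O(m+\min\{m^{3/4}n^{1/4}\epsilon^{-3/2},\,n\epsilon^{-3}\})$. For the coloring program of a graph with vector chromatic number $k$, we obtain $\tilde O(k^2m\epsilon^{-5/2})$.

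## 1 Introduction

Many approximation algorithms spend almost all of their time solving a semidefinite program. Two basic examples are the MAX CUT algorithm of Goemans and Williamson [11] and the coloring algorithm of Karger, Motwani, and Sudan [15]. The first uses the program

$$\mathrm{OPT}=\max\{C\bullet X:\ X_{ii}=1\text{ for every }i,\ X\succeq0\},\tag{1}$$

where $C$ is one quarter of the Laplacian of the graph. The second uses

$$\min\{\lambda:\ X_{ij}\le\lambda\text{ for every edge }ij,\ X_{ii}=1\text{ for every }i,\ X\succeq0\}.\tag{2}$$

A feasible solution is *$\epsilon$-optimal* if its value is within a factor $1+\epsilon$ of the optimum.

Klein and Lu [16] found $\epsilon$-optimal solutions to the MAX CUT program in $\tilde O(\epsilon^{-3}nm)$ time. For graphs colorable with a fixed number of colors, they solved (2) in $\tilde O(\epsilon^{-5}nm)$ time. Arora and Kale [4] removed the factor $n$ for MAX CUT on regular graphs, and Trevisan [23] extended this to all graphs. The best published nearly linear bound that we know is $\tilde O(m\epsilon^{-3.5})$, due to Lee and Padmanabhan [17]. Their algorithm accepts any $C$ and has additive error $\epsilon\sum_{ij}|C_{ij}|$. Cai and Lindsey [6] give another method with an additive guarantee.

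An additive guarantee can say very little. The identity matrix, which corresponds to a random cut, already has value $\operatorname{tr}C$. What remains to be found is the *gain*

$$\Gamma=\mathrm{OPT}-\operatorname{tr}C.$$

For a complete graph the gain is only a $\Theta(1/n)$ fraction of the total weight. With signed weights, OPT itself can be that small. Yet the rounding of Charikar and Wirth [9] for quadratic programs needs a solution whose error is small compared with $\Gamma$. So does Klein and Lu's reduction from (2) to (1). Arora, Hazan, and Kale [3] obtained relative error $\epsilon$ for signed costs in $\tilde O(n^{1.5}m\epsilon^{-2.5})$ time. Interior-point methods [13, 21] achieve any accuracy, but their time bounds are more than quadratic in $n$. We know of no earlier algorithm that approximates the gain within a constant factor in nearly linear time.

In this paper we give one. Let $N$ be the difference between the largest and smallest values of $C\bullet X$ over the feasible region of (1), and let $K=N/\Gamma$.

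**Theorem 1** Let $C$ be a real symmetric matrix that is not diagonal and has $O(m)$ nonzero entries, where $m\ge n$. With high probability, a randomized algorithm finds a feasible $X$ for (1) with $C\bullet X\ge\mathrm{OPT}-\epsilon\Gamma$ in time
$$\tilde O\big(m\,\epsilon^{-3/2}\min\{K,\epsilon^{-1}\}\big).$$
In particular the time is $\tilde O(m\epsilon^{-5/2})$, however small the gain is.

The method also improves the running time under Klein and Lu's own measure of error, for both programs.

**Theorem 2** For a graph with nonnegative edge weights, an $\epsilon$-optimal solution to the MAX CUT program can be found with high probability in time
$$\tilde O\big(m+\min\{m^{3/4}n^{1/4}\epsilon^{-3/2},\ n\epsilon^{-3}\}\big).$$

**Theorem 3** For a graph with vector chromatic number $k\ge2$, an $\epsilon$-optimal solution to (2) can be found with high probability in time
$$\tilde O\big(k^2\epsilon^{-2}\min\{m\epsilon^{-1/2},\ m+nk^2\epsilon^{-2}\}\big).$$

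Our algorithms work with individual rows and entries of the input. For Theorem 1, something beyond matrix-vector products is necessary.

**Theorem 4** Suppose a randomized algorithm sees a graph with nonnegative weights only through products of its adjacency matrix with vectors, and estimates the gain within a factor of two with probability at least $2/3$. Then for infinitely many $n$ it needs $\Omega(n^{1/4}/\log^2n)$ products in the worst case.

The time bounds count operations on real numbers, as in [16]. We have not optimized the constants or the powers of $\log n$, and they are large.

## 2 Background and overview

Klein and Lu use the framework of Plotkin, Shmoys, and Tardos [20]. The constraints on the diagonal are moved into the objective with multipliers $y_i$, and a subroutine returns a good rank-one matrix $xx^T$ for the resulting problem. The number of iterations depends on the *width*, which measures how large a single $x_i^2$ can be. Their subroutine is the power method. An eigenvector may be concentrated on one node, so the width is $n$.

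### 2.1 Solving the MAX CUT semidefinite program

We replace this subroutine by one of polylogarithmic width. Given a symmetric matrix $B$, it finds a vector in $[-1,1]^n$ whose value $x^TBx$ is within a polylogarithmic factor of the semidefinite optimum for $B$, up to a prescribed additive error.

There are two obstacles. First, when the gain is small, $B$ has negative eigenvalues that dwarf its positive ones, and these slow down the power method. We use inverse iteration instead, and solve the linear systems by coordinate descent. The speed of coordinate descent depends on the diagonal of the matrix, not on its largest eigenvalue. Combining inverse iteration with stochastic or coordinate solvers is due to Garber et al. [10] and Wang et al. [25].

Second, the negative eigenvalues prevent us from truncating the large coordinates of an eigenvector. Even a slight truncation can destroy its value. We therefore add a steep convex penalty to the last step of inverse iteration, which forces the result to have small coordinates. If the result has a good value, we are done. Otherwise we add the second derivatives of the penalty to the diagonal of the matrix being inverted.

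The main point of the analysis is that these second derivatives, although computed from one random vector, suppress the whole troublesome eigenspace. This follows from Stein's identity [22], used in Lemma 6. Progress is measured by the trace of a power of a resolvent, a potential used in [2]. Single random vectors have also been used to sketch matrix exponentials [7].

We call the subroutine from two outer loops. One appends a coordinate to every vector of the current solution. It resembles the rank-increasing step of Journée et al. [14], and its analysis is of the Frank–Wolfe type used by Hazan [12]. The other is a multiplicative-weights loop, whose iteration count does not depend on $K$.

### 2.2 The graph coloring semidefinite program

Klein and Lu solve an entire MAX CUT program, to accuracy about $\epsilon/k$, in each iteration of their coloring algorithm. We update the multipliers for nodes and edges in the same loop, with one call to our subroutine per iteration. Only the node multipliers appear on the diagonal, so the cost of a call by coordinate descent does not grow with $k$, apart from logarithmic factors.

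## 3 Preliminaries

We write $B\bullet X=\sum_{ij}B_{ij}X_{ij}$ and $\|B\|_1=\sum_{ij}|B_{ij}|$. The all-one matrix is $J$. For vectors $w,y,z,s$, the corresponding diagonal matrices are $W,Y,Z,S$. We write $\|v\|_W^2=v^TWv$ and $a_+=\max\{a,0\}$.

We assume $0<\epsilon\le1/2$ and $n\le m\le n^2$. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$. High probability means probability at least $1-n^{-c}$ for any fixed $c$. Arithmetic operations, square roots, exponentials, and random samples have unit cost.

A matrix is *feasible* if it is positive semidefinite with unit diagonal. We output feasible matrices in the form $VV^T+D$, with $D$ diagonal and nonnegative. From this form one can directly sample a Gaussian vector with that covariance, which is what the rounding procedures of [9, 11, 15] use.

For a symmetric matrix $B$, define
$$u(B)=\max\{B\bullet X:\ X\succeq0,\ X_{ii}\le1\text{ for every }i\}.$$

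**Lemma 1**

(a) If $B$ has zero diagonal, then $u(B)$ is attained by a feasible matrix.

(b) We have $u(B)\ge\sum_i(B_{ii})_+$, and $u(B)\ge x^TBx$ for every $x\in[-1,1]^n$.

(c) If $w\ge0$ and $B\preceq W$, then $u(B)\le\sum_iw_i$.

**Proof** For (a), raise the diagonal entries of a maximizer to one. For (b), use a diagonal zero-one matrix and the matrix $xx^T$. For (c), note that $B\bullet X\le W\bullet X$. □

We use the following published results.

**Fact A** (exponential weights [8, Theorem 2.2]). Suppose that in each of $T$ iterations we choose a distribution on $r$ options and then see a loss vector in $[-h,h]^r$. The exponential weights rule takes $O(r)$ time per iteration. For every sequence of losses, its average weighted loss exceeds the average loss of the best option by at most $h\sqrt{2\ln r/T}$.

**Fact B** (Stein's identity [22]). If $g$ is a centered Gaussian vector with covariance $\Sigma\succ0$, and $\xi:\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $\xi'$, then $\mathbb E[g^T\xi(g)]=\mathbb E\operatorname{tr}(\Sigma\,\xi'(g))$.

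The next two facts concern a function $F(x)=F_0(x)+\sum_i\psi_i(x_i)$ with each $\psi_i$ convex. A *proximal step* for coordinate $i$ minimizes $\psi_i$ plus a strictly convex quadratic in one variable. To *reduce the error by $\tau$* is to find a random $x$ with $\mathbb EF(x)-\min F\le\tau(F(0)-\min F)$.

**Fact C** (accelerated proximal coordinate descent [19]; see also [18]). Let $F_0$ be quadratic with Hessian $H$, where $H_{ii}\le\Lambda_i$ and $H\succeq\mu\operatorname{Diag}(\Lambda)$. The error can be reduced by $\tau$ in $O(n\mu^{-1/2}\log(2/\tau))$ iterations. Each iteration picks a uniformly random $i$, takes one proximal step, and spends time proportional to the number of nonzero entries in row $i$ of $H$.

**Fact D** (Katyusha X [1]). Let $F_0$ be $\mu$-strongly convex and be the average of $q$ functions, not necessarily convex, with $\Lambda$-Lipschitz gradients. The error can be reduced by $\tau$ using an expected $O((q+q^{3/4}\sqrt{\Lambda/\mu})\log(2/\tau))$ gradients of these functions. Each gradient is accompanied by $O(n)$ proximal steps and other operations.

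## 4 VECTOR MAX CUT

### 4.1 Problem reduction

Deleting the diagonal of $C$ lowers the value of every feasible matrix by $\operatorname{tr}C$. We therefore assume that $C$ has zero diagonal. By Lemma 1(a),
$$\Gamma=u(C),\qquad N=u(C)+u(-C).$$
For a graph with adjacency matrix $A$ and total edge weight $\omega$, we have $C=-A/4$, and the MAX CUT objective is $\omega/2+C\bullet X$.

### 4.2 Bounding the values

**Lemma 2** Let $c_{\max}=\max_{ij}|C_{ij}|$. Then $2c_{\max}\le\Gamma\le N\le2\|C\|_1\le2n^2c_{\max}$. Moreover, if $X$ is feasible and $y_i=(CX)_{ii}$, then
$$\sum_i(y_i)_+\le u(C)+\tfrac12u(-C).$$

**Proof** The lower bound on $\Gamma$ follows from Lemma 1(b) with $x=e_i\pm e_j$. The upper bound on $N$ holds because the entries of a feasible matrix lie in $[-1,1]$.

Let $P$ be the diagonal projection onto $\{i:y_i>0\}$, and let $P'=I-P$. Since $PX+XP=X+PXP-P'XP'$,
$$2\sum_i(y_i)_+=C\bullet X+C\bullet PXP-C\bullet P'XP'\le2u(C)+u(-C).\qquad\square$$

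### 4.3 The algorithm

The following lemma specifies our subroutine. It is proved in Subsections 4.4 and 4.5.

**Lemma 3** Let $B$ be symmetric with $O(m)$ nonzero entries, and let $\nu>0$. Put
$$\kappa=1+\frac1\nu\sum_i|B_{ii}|,\qquad\bar\kappa=1+\frac{\|B\|_1}\nu,$$
and let $\ell\ge\log_2(8n\bar\kappa)$ be an integer. The procedure FLAT$(B,\nu)$ returns $x\in[-1,1]^n$ such that, with probability at least $1-2^{-\ell}$,
$$\rho\,x^TBx\ge u(B)-\nu.$$
Here $1\le\rho=O(\ell^4)$ depends only on $n$ and $\ell$. The running time is
$$\ell^{O(1)}\cdot\min\big\{m\sqrt\kappa,\ \ m+m^{3/4}n^{1/4}\sqrt{\bar\kappa}\big\}.\tag{3}$$

In all our applications, both $\bar\kappa$ and the number of calls are at most $(n\ell/\epsilon)^{O(1)}$. We fix $\ell$ to be a large multiple of $\log(n/\epsilon)$. Then all calls succeed with high probability, and we assume that they do.

The first outer loop is ASCEND$(C,\delta)$.

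1. Let $X=I$.
2. Repeat
   - (a) Let $y_i=(CX)_{ii}$, $B=C-Y$, and $\nu=\frac12\max\{\delta,\sum_i(-y_i)_+\}$.
   - (b) Let $x=$ FLAT$(B,\nu)$. If $\rho\,x^TBx\le\delta/2$, return $X$.
   - (c) For each power of two $\eta$ between $\delta/(32\rho\|C\|_1)$ and $1$, let $s_i=1-\sqrt{1-\eta x_i^2}$ and
   $$X_\eta=(I-S)X(I-S)+\eta xx^T.$$
   - (d) Replace $X$ by the $X_\eta$ of largest value.

**Lemma 4** Let $0<\delta\le N$. ASCEND returns a feasible $X$ with $C\bullet X\ge\Gamma-\delta$ after $O(\rho^2N/\delta)$ iterations. Each iteration takes $\tilde O(m)$ time plus one call to FLAT, with $\kappa\le5+2\Gamma/\delta$ and $\bar\kappa\le1+4\|C\|_1/\delta$.

**Proof** Every $X_\eta$ is feasible. Let $\Delta=\Gamma-C\bullet X$, so that $\Delta\le N$. Since $\sum_iy_i=C\bullet X$, evaluating $B$ on an optimal feasible matrix gives $u(B)\ge\Delta$. By Lemma 1(b), also $u(B)\ge\sum_i(-y_i)_+$.

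If $\Delta>\delta$, then $\nu\le u(B)/2$, and hence $\rho\,x^TBx\ge\Delta/2>\delta/2$. Thus the procedure stops only when $\Delta\le\delta$. Whenever it continues,
$$x^TBx\ge a:=\frac{\max\{\Delta,\delta\}}{2\rho}.$$

We have $0\le s_i\le\eta$ and $2s_i=\eta x_i^2+s_i^2$. Therefore
$$C\bullet X_\eta-C\bullet X=\eta\,x^TBx-\sum_is_i^2y_i+C\bullet SXS\ \ge\ \eta a-2N\eta^2,$$
by Lemma 2 and the inequality $C\bullet SXS\ge-\eta^2u(-C)$. One of the step sizes tried lies between $a/(8N)$ and $a/(4N)$. So the value rises by at least
$$\frac{a^2}{16N}=\frac{\max\{\Delta,\delta\}^2}{64\rho^2N}.$$
A gap $\Delta>\delta$ is thus halved within $O(\rho^2N/\Delta)$ iterations. At most $O(\rho^2N/\delta)$ iterations have $\Delta\le\delta$. Summing gives the iteration bound.

The bounds on $\kappa$ and $\bar\kappa$ follow from $\sum_i|y_i|=C\bullet X+2\sum_i(-y_i)_+$ and $\sum_i|y_i|\le\|C\|_1$. During the loop we store $X$ only at the nonzero positions of $C$, and we record each $x$, $s$, and $\eta$. One backward pass over these records, accumulating the products of the matrices $I-S$, gives the form $VV^T+D$. □

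We state the second outer loop in a form that also serves for coloring. Let $C_1,\dots,C_r$ be nonzero symmetric matrices with zero diagonals and $O(m)$ nonzero entries in total. Let $h=\max_e\|C_e\|_1$. Define the *value* of a feasible $X$ as $\min_eC_e\bullet X$, and let $\lambda^*$ be the largest value. For $\lambda,\delta>0$, the procedure TEST$(\lambda,\delta)$ is as follows.

1. Let $T$ be the least integer with $(\lambda\sqrt{2\ln n}+h\sqrt{2\ln r})/\sqrt T<\delta/(2\rho)$.
2. For $t=1,\dots,T$ do
   - (a) Obtain from Fact A a distribution $\pi$ on the matrices and a distribution $\alpha$ on the nodes.
   - (b) Let $B=\sum_e\pi_eC_e-\lambda\operatorname{Diag}(\alpha)$ and $x_t=$ FLAT$(B,\delta/2)$.
   - (c) Give matrix $e$ the loss $x_t^TC_ex_t$, and give node $i$ the loss $-\lambda x_{t,i}^2$.
3. Let $\bar X=\frac1T\sum_tx_tx_t^T$. If $\min_eC_e\bullet\bar X\le\lambda\max_i\bar X_{ii}$, report failure. Otherwise divide $\bar X$ by $\max_i\bar X_{ii}$, raise its diagonal entries to one, and return it.

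**Lemma 5** Given $U\ge\lambda^*$ and $0<\delta\le U$, we can find a feasible matrix of value at least $\lambda^*-2\delta$ in $\tilde O((U^2+h^2\ln r)/\delta^2)$ iterations. Each takes $O(m)$ time plus one call to FLAT, with $\kappa=O(U/\delta)$ and $\bar\kappa=O((U+h)/\delta)$.

**Proof** If TEST does not report failure, then $\bar X\ne0$, and the output is feasible with value greater than $\lambda$.

Suppose $\lambda^*\ge\lambda+\delta$. Every $B$ then has $u(B)\ge\delta$, so $x_t^TBx_t\ge\delta/(2\rho)$. Averaging over $t$ and applying Fact A to both distributions gives
$$\min_eC_e\bullet\bar X-\lambda\max_i\bar X_{ii}\ \ge\ \frac\delta{2\rho}-\frac{\lambda\sqrt{2\ln n}+h\sqrt{2\ln r}}{\sqrt T}\ >\ 0.$$
Hence failure implies $\lambda^*<\lambda+\delta$.

Now use bisection. Keep integers $i<j$ such that we have a feasible matrix of value at least $i\delta$, and $\lambda^*<(j+1)\delta$. Start with $i=0$, the matrix $I$, and $j=\lceil U/\delta\rceil$. A test at $\lambda=\lfloor(i+j)/2\rfloor\delta\le U$ moves either $i$ or $j$ to the midpoint. When $j=i+1$, the error is at most $2\delta$. □

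**Proof of Theorem 1** Let $x=$ FLAT$(C,c_{\max})$ and $\Gamma_0=x^TCx$. This call has $\kappa=1$. By Lemmas 1–3, $\Gamma/(2\rho)\le\Gamma_0\le\Gamma$. Put $\delta=\epsilon\Gamma_0/2$.

ASCEND makes $\tilde O(K/\epsilon)$ calls to FLAT. Lemma 5, with $r=1$ and $U=2\rho\Gamma_0$, makes $\tilde O(\epsilon^{-2})$ calls, because $\ln r=0$. In both cases $\kappa=\tilde O(1/\epsilon)$, so a call costs $\tilde O(m\epsilon^{-1/2})$. Run the two algorithms side by side and take the first answer. □

**Proof of Theorem 2** We first reduce the number of edges by the standard sampling argument. Let $s$ be a large multiple of $n\epsilon^{-2}\log n$. If $m>s$, sample $s$ edges independently with probabilities proportional to their weights, and give each the weight $\omega/s$. Let $A'$ be the resulting adjacency matrix.

Let $D$ be diagonal, with $D_{ii}$ equal to the original weighted degree of $i$ plus $2\omega/n$. Then $D^{-1/2}A'D^{-1/2}$ is a sum of independent matrices of norm at most $n/(2s)$. Their expected squares sum to a diagonal matrix with entries
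$$\frac\omega s\sum_j\frac{A_{ij}}{D_{ii}D_{jj}}\le\frac n{2s}.$$
The matrix Bernstein inequality [24] gives
$$\Pr\big[\|D^{-1/2}(A'-A)D^{-1/2}\|\ge\epsilon\big]\le2ne^{-\epsilon^2s/(2n)}.$$
Since $\operatorname{tr}D=4\omega$, with high probability the value of every feasible matrix changes by at most $\epsilon\omega$.

Run ASCEND with $\delta=\epsilon\omega$ on the remaining graph, which has at most $m'=\min\{m,s\}$ edges. Here $\|C\|_1=u(-C)=\omega/2$, so $\delta\le N\le\omega$. There are $\tilde O(1/\epsilon)$ calls, each with $\bar\kappa=O(1/\epsilon)$. Since $m'=\tilde O(n\epsilon^{-2})$, the second bound in (3) is $\tilde O(m'^{3/4}n^{1/4}\epsilon^{-1/2})$. This gives the stated time. The total error is at most $3\epsilon\omega\le6\epsilon\,\mathrm{OPT}$, and it remains to divide $\epsilon$ by a constant. □

### 4.4 The penalized power method

We now describe FLAT. It maintains a positive vector $w$ with $B\preceq4W$, so that $u(B)\le4\sum_iw_i$. It works in *stages*. A stage either finds a good vector or builds a vector $z\ge0$ of small sum with $B\preceq3W+Z$. The latter allows $\sum_iw_i$ to be reduced.

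Let $p=4\ell+1$. For the current $w$ and $z$, define
$$H=5W+Z-B,\qquad R=W^{1/2}H^{-1}W^{1/2},\qquad\Phi(z)=\operatorname{tr}R^p.$$
If $B\preceq4W$, then $H\succeq W+Z$. Hence $0\prec R\preceq I$ and $\Phi(z)\le n$. Increasing $z$ cannot increase any eigenvalue of $R$, so it cannot increase $\Phi$. The algorithm never computes $\Phi$. It follows a fixed schedule of upper bounds $\phi$.

Given $\gamma>0$, the penalty $\psi$ is the even, continuously differentiable function with $\psi(0)=\psi'(0)=0$ and
$$\psi''(t)=\gamma\,2^{\min\{\lfloor|t|\rfloor,\,\ell\}}$$
at every noninteger $t$. It is convex and has $O(\ell)$ quadratic pieces. For $|t|\ge1$, summing a geometric series gives $|\psi'(t)|\ge\psi''(t)-\gamma$. Therefore
$$t\psi'(t)\ge0\qquad\text{and}\qquad\psi''(t)\le t\psi'(t)+\gamma.\tag{4}$$

Given $\beta,\phi>0$ and a standard Gaussian vector $\zeta$, define
$$g=\sqrt{\beta/\phi}\;W^{1/2}R^{2\ell}\zeta=\sqrt{\beta/\phi}\;(WH^{-1})^{2\ell}W^{1/2}\zeta,\tag{5}$$
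$$\xi=\arg\min_v\Big\{\tfrac12v^THv-g^Tv+\sum_i\psi(v_i)\Big\}.\tag{6}$$
Thus $\xi$ results from $2\ell$ ordinary steps of inverse iteration and one penalized step.

Let $c_1$ be a large constant. Let $T_0=O(\ell^2)$ be the number of rounds scheduled in step 2(b) below. The procedure FLAT$(B,\nu)$ is as follows.

1. Let $b_i=\sum_j|B_{ij}|$, let $f_i=\frac1{200}(\nu/n+|B_{ii}|/\kappa+b_i/\bar\kappa)$, and let $w=b+f$.
2. While $\sigma:=\sum_iw_i$ is at least $\nu/4$ do
   - (a) Let $z=0$, $\theta=\sigma/(32T_0)$, $\beta=\theta/5000$, and $\gamma=\theta/n$.
   - (b) For each $\phi=n,\ 0.9n,\ 0.9^2n,\dots$ that exceeds $2^{-p}$, perform $c_1\ell$ *rounds* as follows.
     - i. Draw $\zeta$ and compute an approximation $\tilde\xi$ to $\xi$.
     - ii. Let $z'_i=\gamma\,2^{\lceil|\tilde\xi_i|\rceil}$. If $\sum_iz'_i>8\theta$, end the round.
     - iii. If $\tilde\xi^TB\tilde\xi\ge\beta/20$, return $\tilde\xi/\ell$. Otherwise let $z=z+z'$.
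   - (c) Let $w=(3w+z)/4+f$.
3. Return the zero vector.

Some properties hold regardless of the random choices. We have $w\ge f$ and $\sum_if_i\le\nu/64$. Each stage has $\sum_iz_i\le8\theta T_0=\sigma/4$, so step 2(c) multiplies $\sigma$ by at most $13/16+1/16=7/8$. Initially $\sigma\le\bar\kappa\nu$. Consequently there are $O(\ell)$ stages, and $\nu/4\le\sigma\le\bar\kappa\nu$ in each.

The next lemma connects a single sample to the potential. We apply $\psi'$ and $\psi''$ to vectors coordinatewise.

**Lemma 6** Suppose $B\preceq4W$. Then
$$\frac{\mathbb E\,\Phi(z+\psi''(\xi))}\phi\le\frac{\mathbb E[g^T\xi]}\beta.$$

**Proof** The minimizer in (6) is characterized by
$$H\xi+\psi'(\xi)=g.\tag{7}$$
Since $H\succeq W$ and $\psi'$ is increasing, any two solutions satisfy $(g_1-g_2)^T(\xi_1-\xi_2)\ge\|\xi_1-\xi_2\|_W^2$. Hence
$$\|\xi_1-\xi_2\|_W\le\|g_1-g_2\|_{W^{-1}},\tag{8}$$
and $\xi$ is a Lipschitz function of $g$.

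The left side of (7) is Lipschitz in $\xi$. Therefore the set of $g$ for which some $\xi_i$ is an integer has measure zero. Elsewhere the Jacobian of $\xi$ is $(H+\operatorname{Diag}\psi''(\xi))^{-1}$. The covariance of $g$ is $(\beta/\phi)W^{1/2}R^{p-1}W^{1/2}$. Let $\hat R$ be the matrix $R$ formed with $z+\psi''(\xi)$ in place of $z$. Fact B gives
$$\mathbb E[g^T\xi]=\frac\beta\phi\,\mathbb E\operatorname{tr}(R^{p-1}\hat R).$$

Let $v_j$ be orthonormal eigenvectors of $\hat R$, with eigenvalues $\lambda_j>0$. Jensen's inequality and $\hat R\preceq R$ give $v_j^TR^{p-1}v_j\ge(v_j^TRv_j)^{p-1}\ge\lambda_j^{p-1}$. Multiplying by $\lambda_j$ and summing, we get $\operatorname{tr}(R^{p-1}\hat R)\ge\operatorname{tr}\hat R^p$. □

Call a round *accurate* if
$$\|\tilde\xi-\xi\|_\infty\le\frac\beta{60\ell\bar\kappa\nu}.\tag{9}$$
The right side is less than one. Lemma 8 below shows that, when $B\preceq4W$, a round is accurate with probability at least $1-10^{-4}$.

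**Lemma 7** Suppose that $B\preceq4W$ and $\Phi(z)\le\phi$ at the start of a round. With probability at least $10^{-3}$, the round either returns a vector or ends with $\Phi(z)\le0.9\phi$.

**Proof** Let $Q=g^TW^{-1}g/\beta=\zeta^TR^{p-1}\zeta/\phi$. Hölder's inequality and $\phi>2^{-p}$ give
$$\mathbb EQ\le\frac{n^{1/p}\Phi(z)^{1-1/p}}\phi\le(n/\phi)^{1/p}\le\frac52.$$
Since $Q$ is a positive-semidefinite quadratic form in Gaussian variables, $\mathbb EQ^2\le3(\mathbb EQ)^2\le25$.

By (7) and (4), $g^T\xi\ge0$ and
$$g^T\xi+\xi^T\psi'(\xi)=2g^T\xi-\xi^TH\xi.$$
For any $c>0$ we have $2g^T\xi-c\,\xi^TW\xi\le\beta Q/c$. Using first $H\succeq W$ and then $H\succeq5W-B$, we obtain
$$g^T\xi+\xi^T\psi'(\xi)\le\beta Q,\qquad g^T\xi\le\beta Q/5+\xi^TB\xi.\tag{10}$$

Let $\mathcal S$ be the event $\xi^TB\xi\ge\beta/10$. Let $\mathcal P$ be the event $\Phi(z+\psi''(\xi))\le0.9\phi$. Apply the first bound in (10) on $\mathcal S$ and the second off $\mathcal S$. Lemma 6 and the Cauchy–Schwarz inequality then give
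$$\frac{\mathbb E\,\Phi(z+\psi''(\xi))}\phi\le\frac{\mathbb EQ}5+\frac1{10}+\mathbb E[Q\,\mathbf 1_{\mathcal S}]\le0.6+5\sqrt{\Pr[\mathcal S]}.$$
If $\Pr[\mathcal S]\le1/625$, the right side is at most $0.8$, and Markov's inequality gives $\Pr[\mathcal P]\ge1/9$. So in every case $\Pr[\mathcal S\cup\mathcal P]\ge1/625$. Also $\Pr[Q>5000]\le1/2000$. Hence, with probability at least $1/625-1/2000-10^{-4}=10^{-3}$, the round is accurate, $Q\le5000$, and one of $\mathcal S$ and $\mathcal P$ occurs. Assume all three conditions.

By (4) and (10),
$$\sum_i\psi''(\xi_i)\le\beta Q+n\gamma\le2\theta=2n\gamma.$$
Since $2n<2^\ell$, we have $|\xi_i|<\ell$ and $\psi''(\xi_i)=\gamma2^{\lfloor|\xi_i|\rfloor}$. Since $|\tilde\xi_i-\xi_i|<1$, it follows that
$$\psi''(\xi_i)\le z_i'\le4\psi''(\xi_i).$$
Thus $\sum_iz'_i\le8\theta$, and the round reaches step iii. By (9),
$$|\tilde\xi^TB\tilde\xi-\xi^TB\xi|\le3\ell\,\|B\|_1\|\tilde\xi-\xi\|_\infty\le\beta/20.$$
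So the round returns a vector if $\mathcal S$ occurs. If it does not return, then $\mathcal P$ occurs, and $\Phi(z+z')\le\Phi(z+\psi''(\xi))\le0.9\phi$. □

**Proof of Lemma 3** Initially $B\preceq4W$ by diagonal dominance. Consider a stage that begins with this inequality. It begins with $\Phi\le n$. Since $\Phi$ never increases, Lemma 7 shows that the $c_1\ell$ rounds for a valid bound $\phi$ either return a vector or establish the next bound $0.9\phi$, except with probability $(1-10^{-3})^{c_1\ell}$. There are $O(\ell^2)$ such groups of rounds over all stages. For large $c_1$, the total probability of an exception is at most $2^{-\ell}$. Assume that none occurs.

A stage that does not return then ends with $\Phi\le2^{-p}$. This gives $R\preceq I/2$, hence $H\succeq2W$, hence $B\preceq3W+Z$. So step 2(c) preserves $B\preceq4W$, and Lemma 1(c) gives $u(B)\le4\sigma$ throughout. If step 3 is reached, then $u(B)<\nu$ and the zero vector is a correct answer.

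If step iii returns $x=\tilde\xi/\ell$, the test in step ii has ensured $2^{|\tilde\xi_i|}\le8n\le2^\ell$. Thus $x\in[-1,1]^n$. With $\rho=1.28\cdot10^7\,T_0\ell^2$, we have
$$x^TBx\ge\frac\beta{20\ell^2}=\frac{4\sigma}\rho\ge\frac{u(B)}\rho.$$
There are $O(\ell^3)$ rounds, so the time bound follows from Lemma 8. □

### 4.5 Solving the convex programs

**Lemma 8** A round can be implemented within the time bound (3) so that, if $B\preceq4W$, it is accurate with probability at least $1-10^{-4}$.

**Proof** By (5) and (6), a round solves at most $p$ programs in sequence. Each has the form
$$\min_v\ F(v)=\tfrac12v^THv-a^Tv+\sum_i\hat\psi(v_i),$$
where $\hat\psi$ is $\psi$ or zero. A proximal step can be performed exactly in $O(\ell)$ time by examining the quadratic pieces.

*The required accuracy.* Let $v^*$ be the minimizer. Since $H\succeq W$,
$$F(0)-F(v^*)\le\tfrac12\|a\|_{W^{-1}}^2,\qquad F(v)-F(v^*)\ge\tfrac12\|v-v^*\|_W^2.$$
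Reduce the error by $\tau^3$. By Markov's inequality, $\|v-v^*\|_W\le\tau\|a\|_{W^{-1}}$ with probability at least $1-\tau$.

The maps $a\mapsto v^*$ fix zero and satisfy (8). Multiplication by $W$ is an isometry from $\|\cdot\|_W$ to $\|\cdot\|_{W^{-1}}$. By induction, with probability at least $1-p\tau$,
$$\|\tilde\xi-\xi\|_W\le((1+\tau)^p-1)\sqrt{\beta/\phi}\,\|\zeta\|_2.$$
Now $w_i\ge\nu/(200n)$, $\beta\le\bar\kappa\nu$, and $\phi>2^{-p}$. Also $\|\zeta\|_2^2\le10^5n$ except with probability $10^{-5}$. For $\tau\le1/p$, these bounds give $\|\tilde\xi-\xi\|_\infty\le\tau2^{O(\ell)}$. The right side of (9) is at least $2^{-O(\ell)}$, because $\sigma\ge\nu/4$. So some $\tau=2^{-O(\ell)}$ ensures both (9) and $p\tau\le10^{-5}$.

*The first time bound.* Put $\Lambda_i=205\kappa(w_i+z_i)$. Since $|B_{ii}|\le200\kappa f_i$ and $f\le w$, we have $H_{ii}\le\Lambda_i$. Moreover,
$$H\succeq W+Z=\frac{\operatorname{Diag}(\Lambda)}{205\kappa}.$$
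A random row has $O(m/n)$ nonzero entries in expectation. By Fact C, the expected time is $m\sqrt\kappa\,\ell^{O(1)}$.

*The second time bound.* Put $q=\lceil m/n\rceil$ and $\bar b=\bar\kappa\nu/n$. Split each nonzero entry of $B$, together with its symmetric partner, into equal pieces of magnitude at most $\bar b/q$. This needs $O(m+nq)=O(m)$ pieces. Assign the pieces independently and uniformly to $q$ groups, obtaining $B=B_1+\dots+B_q$.

By the Chernoff bound, except with probability $10^{-5}$, every $B_j$ has $O(n+\ell)$ nonzero entries, and its $i$th absolute row sum is $O((b_i+\ell\bar b)/q)$ for every $i$. Since $b_i+\bar b\le200\bar\kappa w_i$, diagonal dominance gives
$$\pm qB_j\preceq O(\ell\bar\kappa)\,W.$$

Let $E=5W+Z$, and use $E^{1/2}v$ as the variable. The penalty remains separable. The quadratic part of $F$ is $\frac15$-strongly convex, because $H\succeq E/5$. It is the average of the $q$ functions $\frac12v^T(E-qB_j)v-a^Tv$. In the new variable their gradients are $O(\ell\bar\kappa)$-Lipschitz, and each gradient costs $O(n+\ell)$ time. By Fact D, the expected time is $n(q+q^{3/4}\sqrt{\bar\kappa})\,\ell^{O(1)}$.

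Use the solver with the smaller bound. To make that bound hold in the worst case, abandon the round once it has used $10^5$ times the bound on its expected time. The failure probabilities add up to at most $4\cdot10^{-5}$. □

### 4.6 Matrix-vector products do not suffice

We use a lower bound of Braverman, Hazan, Simchowitz, and Woodworth [5]. Let $M=GG^T$, where $G$ is a $d\times d$ matrix of independent centered Gaussian entries with variance $1/d$. They prove that there is a constant $c>0$ with the following property for all large $d$. Any adaptive randomized algorithm that estimates $\lambda_{\min}(M)$ from at most $d/2$ products with $M$ errs by at least $c/d^2$ with probability at least $c$.

**Proof of Theorem 4** With probability $1-o(1)$ we have $0\preceq M\preceq5I$; assume this. Let $\delta=c/(4d^2)$, $t=\lceil50d/\delta\rceil$, and $n=4dt=\Theta(d^4)$. For $0\le s\le5$, define
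$$P=\begin{pmatrix}sI&5I-M\\5I-M&sI\end{pmatrix},\qquad P'=\begin{pmatrix}P&-P\\-P&P\end{pmatrix}+5J,\qquad A=P'\otimes J_t-(s+5)I,$$
where $J_t$ is the $t\times t$ all-one matrix. The entries of $P$ lie in $[-5,5]$. So $A$ is nonnegative with zero diagonal, and is the adjacency matrix of a graph on $n$ nodes. Its gain is $u(-A)/4$. A product with $A$ can be simulated by two products with $M$. Also $\lambda_{\min}(P)=s-5+\lambda_{\min}(M)$.

If $\lambda_{\min}(P)\ge0$, then $-A\preceq10I$, and so $u(-A)\le40dt$.

If $\lambda_{\min}(P)\le-\delta$, let $v$ be a corresponding unit eigenvector and let $x=(v,-v)\otimes\vec1$. Then $x\in[-1,1]^n$, and
$$u(-A)\ge-x^TAx\ge4\delta t^2\ge200dt.$$

An estimate of the gain within a factor of two distinguishes these cases. Bisect on $s$ for $O(\log d)$ steps, taking a majority of $O(\log d)$ runs at each step. This finds $\lambda_{\min}(M)$ to within $2\delta$ with probability $1-o(1)$. By [5], a run must be allowed $\Omega(d/\log^2d)$ products. □

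## 5 VECTOR COLORING

### 5.1 Definitions

For each edge $e=ij$, let $C_e$ have the entry $-1/2$ in positions $ij$ and $ji$, and zeros elsewhere. Then $C_e\bullet X=-X_{ij}$. Program (2) is therefore the problem of Lemma 5, with $h=1$ and the sign of the objective reversed. By the definition of the vector chromatic number [15], $\lambda^*=1/(k-1)$. The number $k$ is at most the chromatic number, so $1/n\le\lambda^*\le1$.

### 5.2 Bounding the values

The algorithm does not need to be given $k$.

**Lemma 9** A number $U$ with $U/4\le\lambda^*\le U$ can be found with high probability in $\tilde O(k^2m)$ time.

**Proof** Start with $U=1$, and apply Lemma 5 with $\delta=U/8$. If the value found is at least $U/4$, stop. Otherwise $\lambda^*<U/2$, so halve $U$ and repeat. Throughout, $U\ge\lambda^*\ge1/k$. Hence there are $O(\log n)$ repetitions, each making $\tilde O(k^2)$ calls with $\kappa=O(1)$. □

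### 5.3 The algorithm

The algorithm has two steps.

1. Find $U$ by Lemma 9.
2. Apply Lemma 5 with $\delta=\epsilon U/16$. Return the resulting $X$, together with the maximum of $X_{ij}$ over all edges.

**Proof of Theorem 3** The value of $X$ is at least
$$\lambda^*-\epsilon U/8\ \ge\ (1-\epsilon/2)\lambda^*\ \ge\ \lambda^*/(1+\epsilon),$$
so the output is $\epsilon$-optimal.

Step 2 makes $\tilde O(k^2\epsilon^{-2})$ calls to FLAT, with $\kappa=O(1/\epsilon)$ and $\bar\kappa=O(k/\epsilon)$. The first bound in (3) is $\tilde O(m\epsilon^{-1/2})$. The second is $\tilde O(m+nk^2\epsilon^{-2})$, because
$$m^{3/4}(nk^2\epsilon^{-2})^{1/4}\le m+nk^2\epsilon^{-2}.\qquad\square$$
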